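# Oracle Properties of Simultaneous Penalization from a Single Inequality

Claude

*Autonomous unpublished manuscript*

## Summary

Ertefaie, Asgharian and Stephens select confounders by minimizing a penalized objective function built from both the outcome and the treatment model, and their main theorem is that the minimizer has the oracle property. We give a short proof of this theorem. The first-order condition is written as an exact linear equation and then squared. The resulting inequality holds in every sample, and bounds both the estimation error and the penalty weights of the wrongly selected covariates. Sparsity follows at once, and asymptotic normality is read from the same linear equation. The argument also applies in the presence of instrumental variables, which can violate one of the original conditions.

*Some key words:* Adaptive lasso; Causal inference; Oracle property; Penalized estimator; Variable selection.

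## 1. Introduction

When a treatment effect is estimated from observational data, the analyst has to decide which covariates to adjust for. Leaving out a confounder causes bias, while adjusting for a variable that predicts treatment alone tends to increase variance (Brookhart et al., 2006). Ertefaie et al. (2015) address this choice by adding a quadratic outcome criterion to a logistic treatment criterion and penalizing the sum with a weighted lasso. Their Theorem 1 establishes the *oracle property*: the unwanted coefficients are estimated as exactly zero with probability tending to one, and the remaining estimates are asymptotically normal.

Results of this kind are usually proved in stages. Fan & Li (2001) locate a root-$n$ consistent local minimizer, show that it is sparse, and then expand the score; Nakashima et al. (2026) follow this strategy for a recent confounder selection method. Zou (2006) derives a limit for the rescaled objective function, passes to minimizers by the epi-convergence results of Geyer (1994) and Knight & Fu (2000), and returns to the first-order condition for sparsity. The proof of Ertefaie et al. (2015) combines these two routes. Wainwright (2009) and Lee et al. (2015) instead solve a restricted problem, bound its error, and verify that its solution also solves the full problem. The closest elementary argument we know is that of Amann & Schneider (2018) for least squares. They obtain a rate by comparing objective values, and then insert that rate into the first-order condition to obtain sparsity.

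The purpose of this note is to replace these stages by one calculation. We need no preliminary consistency result, no expansion of the objective function, no theorem on the convergence of penalized minimizers and no restricted estimator. The calculation has classical antecedents. It is a weighted form of the computation by which Moreau (1965) shows that proximal maps are nonexpansive, and Bickel et al. (2009) sum squared first-order conditions to bound the number of variables chosen by the lasso. Quaini & Trojani (2022) study oracle properties through proximal maps and penalty subgradients. What we add is the observation that, for the present estimator, one squaring delivers the rate and exact sparsity together.

## 2. Preliminaries & Notation

### 2.1. The outcome and treatment models

We work in the setting of Ertefaie et al. (2015, §§3.1 and 3.3). The data are a random sample $(y_i,d_i,x_i)$, $i=1,\dots,n$, of an outcome, a binary treatment and a $1\times r$ covariate vector, with $r$ fixed. The models are
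$$
Y=\theta D+x\alpha_y+\epsilon,\qquad \Pr(D=1\mid x)=\pi(x\alpha_d),\qquad \pi(t)=\frac{e^t}{1+e^t},
$$
where $\epsilon$ is standard normal and independent of $(D,x)$. The covariates are standardized and orthogonal. This may be understood in the population, or as the result of centring and orthonormalizing the sample; both readings are covered.

The first $s$ covariates are the confounders and outcome predictors, so that $\alpha_{jy}\ne0$ for $j\le s$ and $\alpha_{jy}=0$ for $j>s$. The target parameter is $\alpha_0=(\alpha_{01},\alpha_{02})$, with $\alpha_{02}=0$. The subscripts 1 and 2 always refer to the blocks $j\le s$ and $j>s$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $|\cdot|$ for the componentwise absolute value.

### 2.2. Preliminary estimation

Let $(\tilde\theta,\tilde\alpha_y)$ be the least squares estimate in the outcome model, and $\tilde\alpha_d$ the maximum likelihood estimate in the treatment model. Ridge versions with ridge parameter $O(n^{1/2})$ may also be used. The sampling model enters the proof of the theorem only through the textbook facts
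$$
\frac1n\sum_{i=1}^n\|x_i\|^2=O_p(1),\quad \max_i\|x_i\|=o_p(n^{1/2}),\quad \tilde\alpha_y-\alpha_y=O_p(n^{-1/2}),\quad \tilde\alpha_d=O_p(1). \tag{1}
$$
These are consequences of the setting above, and are verified for completeness in Appendix 2.

Section 3 defines the estimator, states the theorem and gives an extension. Section 4 closes with some comments, and the proofs are collected in the Appendix.

## 3. Penalization and Oracle Properties

### 3.1. Penalized objective function

Fix $\tau>0$ and put
$$
a=\Big|\frac1n\sum_{i=1}^n x_i^\top(y_i-\tilde\theta d_i)\Big|,\qquad b=\Big|\frac1n\sum_{i=1}^n x_i^\top d_i\Big|.
$$
The objective function of Ertefaie et al. (2015) is
$$
M(\alpha)=\frac n2\|\alpha-a\|^2+\frac1\tau\Big\{\sum_{i=1}^n\log(1+e^{x_i\alpha})-nb^\top\alpha\Big\},
$$
and their estimator $\hat\alpha$ minimizes
$$
M_p(\alpha)=M(\alpha)+\lambda_n\sum_{j=1}^r\nu_j|\alpha_j|,\qquad \nu_j=\frac1{\tilde\alpha_{jy}^2(1+|\tilde\alpha_{jd}|)^2}.
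$$
With probability tending to one the preliminary estimates exist and the weights are finite, and we work on that event. Then $M_p$ is strongly convex, so $\hat\alpha$ exists and is unique.

### 3.2. Main Theorem

The standardized score and Hessian at $\alpha_0$ are
$$
Z=-n^{-1/2}\nabla M(\alpha_0)=n^{1/2}\Big[a-\alpha_0+\frac1\tau\Big\{b-\frac1n\sum_{i=1}^n x_i^\top\pi(x_i\alpha_0)\Big\}\Big], \tag{2}
$$
$$
\Omega_n=n^{-1}\nabla^2M(\alpha_0)=I+\frac1{n\tau}\sum_{i=1}^n\pi'(x_i\alpha_0)\,x_i^\top x_i .
$$
In this notation the two conditions of Ertefaie et al. (2015) are:

(a) $Z\xrightarrow{d}N_r(0,\Sigma)$;

(b) $\Omega_n\xrightarrow{p}\Omega$, where $\Omega$ is positive definite.

**Theorem 1 (Oracle properties; Ertefaie et al., 2015).** *Under conditions (a) and (b), if $\lambda_n/\sqrt n\to0$ and $\lambda_n\sqrt n\to\infty$, then*

*(i)* $\Pr(\hat\alpha_2=0)\to1$;

*(ii)* $\sqrt n(\hat\alpha_1-\alpha_{01})\xrightarrow{d}N(0,\Omega_{11}^{-1}\Sigma_{11}\Omega_{11}^{-1})$.

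The idea of the proof is as follows. The first-order condition has the exact form $Hu+q=W$. Here $u$ is the scaled estimation error, $q$ is the penalty subgradient on the null coordinates, $H$ is a well-conditioned matrix, and $W$ is bounded in probability. The lasso penalty always pulls a null coefficient towards its true value, so $u^\top q\ge0$. The two terms on the left therefore cannot cancel, and each must be bounded. A single wrongly selected covariate, however, would make $q$ diverge.

### 3.3. The role of condition (a)

Condition (a) constrains the null coordinates of the score, and this is restrictive. Suppose that the $j$th covariate, $j>s$, is an instrument: it is independent of the first $s$ covariates, and its covariance $c$ with $D$ is nonzero. Then $n^{-1}\sum_i x_{ij}\pi(x_i\alpha_0)\to0$ in probability, and (2) gives $n^{-1/2}Z_j\ge|c|/\tau+o_p(1)$. Thus condition (a) fails. Because our proof obtains sparsity without first obtaining a rate, it still applies.

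**Proposition 1.** *In Theorem 1, replace condition (a) by $Z_1=O_p(1)$ and $Z_2=o_p(\lambda_n\sqrt n)$. Then $\Pr(\hat\alpha_2=0)\to1$ and*
$$
\sqrt n(\hat\alpha_1-\alpha_{01})=\Omega_{11}^{-1}Z_1+o_p(1). \tag{3}
$$
*In particular, (ii) holds if $Z_1\xrightarrow{d}N_s(0,\Sigma_{11})$. The requirement on $Z_2$ is automatic when $\lambda_n\to\infty$.*

## 4. Discussion

We have derived the oracle property of the simultaneous penalization estimator from its first-order condition, over the whole range of tuning parameters in the original theorem. The key inequality uses only that the Hessian of the loss is bounded above and below. The same steps therefore apply to the adaptive lasso of Zou (2006) in the linear model, where $H$ is the normalized Gram matrix.

Like the original, the theorem is pointwise in the parameter and concerns a fixed number of covariates. It does not provide uniformly valid inference after selection; see Pötscher & Schneider (2009) for the limitations of oracle results in this respect.

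## Appendix

### Appendix 1. Proofs of Theorem 1 & Proposition 1

Write
$$
u=\sqrt n(\hat\alpha-\alpha_0),\qquad w_j=\frac{\lambda_n\nu_j}{\sqrt n},\qquad \eta=\sum_{j\le s}w_j,\qquad \kappa=1+\frac1{4n\tau}\sum_{i=1}^n\|x_i\|^2 .
$$
Since $\pi'=\pi(1-\pi)$ and $\pi''=\pi'(1-2\pi)$, we have $0<\pi'\le1/4$ and $|\pi''|\le1/4$.

**Lemma 1.** *In every sample with finite weights,*
$$
\|u\|^2+\frac1\kappa\sum_{j>s:\ \hat\alpha_j\ne0}w_j^2\ \le\ (\|Z\|+\eta)^2. \tag{A1}
$$

*Proof.* Let $p=-n^{-1/2}\nabla M(\hat\alpha)$. The one-sided partial derivatives of $M_p$ at its minimum show that $|p_j|\le w_j$ for all $j$, and that $p_j=w_j\operatorname{sign}(\hat\alpha_j)$ if $\hat\alpha_j\ne0$.

By the mean value theorem, $\pi(x_i\hat\alpha)-\pi(x_i\alpha_0)=\pi'(t_i)\,x_i(\hat\alpha-\alpha_0)$ for some $t_i$ between $x_i\alpha_0$ and $x_i\hat\alpha$. Subtracting the gradients of $M$ at $\hat\alpha$ and $\alpha_0$ gives
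$$
Hu=Z-p,\qquad H=I+\frac1{n\tau}\sum_{i=1}^n\pi'(t_i)\,x_i^\top x_i. \tag{A2}
$$
The matrix $H$ is symmetric, with eigenvalues in $[1,\kappa]$.

Put $q=(0,p_2)$ and $W=Z-(p_1,0)$, so that $Hu+q=W$ and $\|W\|\le\|Z\|+\eta$. Because $\alpha_{02}=0$, we have $u^\top q=\sum_{j>s}w_j|u_j|\ge0$. Hence
$$
\|W\|^2\ \ge\ W^\top H^{-1}W\ =\ u^\top Hu+2u^\top q+q^\top H^{-1}q\ \ge\ \|u\|^2+\|q\|^2/\kappa .
$$
Finally, $q_j^2=w_j^2$ whenever $j>s$ and $\hat\alpha_j\ne0$. ∎

***Proof of Theorem 1.*** By (1), $\kappa=O_p(1)$ and
$$
w_j\le\frac{\lambda_n/\sqrt n}{\tilde\alpha_{jy}^2}\xrightarrow{p}0\quad(j\le s),\qquad
\frac{\lambda_n\sqrt n}{w_j}=n\tilde\alpha_{jy}^2(1+|\tilde\alpha_{jd}|)^2=O_p(1)\quad(j>s). \tag{A3}
$$
Thus $\eta\to0$ and $\min_{j>s}w_j\to\infty$ in probability. By condition (a), the right side of (A1) is $O_p(1)$.

**Part (i):** By (A1),
$$
\Pr(\hat\alpha_2\ne0)\le\Pr\Big\{\min_{j>s}w_j^2\le\kappa(\|Z\|+\eta)^2\Big\}\to0. \tag{A4}
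$$

**Part (ii):** By (A1) again, $u=O_p(1)$. Since $|\pi''|\le1/4$ and $|t_i-x_i\alpha_0|\le\|x_i\|\,\|u\|/\sqrt n$,
$$
\|H-\Omega_n\|\le\kappa\,\|u\|\,\max_i\|x_i\|/\sqrt n\xrightarrow{p}0,
$$
so $H\to\Omega$ in probability by condition (b). On the event $\hat\alpha_2=0$, the first $s$ rows of (A2) read
$$
H_{11}u_1=Z_1-p_1,\qquad \|p_1\|\le\eta. \tag{A5}
$$
Therefore $u_1=\Omega_{11}^{-1}Z_1+o_p(1)$, and (ii) follows from condition (a) and Slutsky's theorem. ∎

***Proof of Proposition 1.*** Now $\|Z\|+\eta=o_p(\lambda_n\sqrt n)$, so (A4) still follows from (A1) and (A3). On the event $\hat\alpha_2=0$, equation (A5) gives $\|u\|\le\|Z_1\|+\eta$, because the eigenvalues of $H_{11}$ are at least one. Hence $u=O_p(1)$, and the rest of Part (ii) gives (3).

For the last claim, $\tilde\theta=O_p(1)$ by Appendix 2, so the Cauchy–Schwarz inequality shows that every average in (2) is $O_p(1)$. Thus $Z=O_p(\sqrt n)$, which is $o_p(\lambda_n\sqrt n)$ when $\lambda_n\to\infty$. ∎

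### Appendix 2. The sampling facts (1)

Suppose first that the $x_i$ are independent copies of a vector $x$ with mean zero and identity covariance. The first statement in (1) follows from the law of large numbers. For the second, given $\delta>0$,
$$
\Pr\big(\max_i\|x_i\|>\delta\sqrt n\big)\le\delta^{-2}E\big\{\|x\|^2\,1(\|x\|>\delta\sqrt n)\big\}\to0 .
$$

Let $v_i=(d_i,x_i)$. The limit of $n^{-1}\sum_i v_i^\top v_i$ is positive definite, because $\operatorname{var}(D\mid x)>0$ and $E(x^\top x)=I$. Also $\sum_i v_i^\top\epsilon_i=O_p(n^{1/2})$, by Chebyshev's inequality conditionally on the $v_i$. So $(\tilde\theta,\tilde\alpha_y)$ is root-$n$ consistent. Given a design of full rank, each $\tilde\alpha_{jy}$ has a nondegenerate normal distribution, and is therefore nonzero almost surely.

For $\tilde\alpha_d$ we use Theorem 2.7 of Newey & McFadden (1994): if concave random functions on $\mathbb R^r$ converge in probability at each point to a function with a unique maximizer, then their maximizers exist with probability tending to one and converge to it in probability. This applies to $n^{-1}\sum_i\{d_ix_i\alpha-\log(1+e^{x_i\alpha})\}$, whose limit is strictly concave and stationary at $\alpha_d$. A ridge parameter of order $n^{1/2}$ affects neither this limit nor the least squares rate.

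Suppose finally that the sample is centred and orthonormalized exactly, with the models holding given the resulting design. Each $x_i$ then moves by at most $o_p(1)(1+\|x_i\|)$, uniformly in $i$, which preserves the first two statements in (1). In the averages above, $d_i$ may be replaced by $\pi(x_i\alpha_d)$ with error $o_p(1)$, by Chebyshev's inequality given the design. Since $\pi(t)$ and $\log(1+e^t)$ are Lipschitz, these averages have the same limits as before, and the last two statements follow in the same way.
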